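# Nearly Matching Bounds for Decentralized Optimization with Polyak–Łojasiewicz Condition over Every Prescribed Time-Varying Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast a sum of smooth functions satisfying the Polyak–Łojasiewicz (PL) condition can be minimized over a prescribed sequence of communication graphs. The sequence is arbitrary: we assume no mixing matrices, connectivity or stationarity. To its first $T$ rounds we attach an exponent $\mathcal E_T$, computed from semidefinite programs by a shortest-path recursion. First, if the condition number $\kappa$ exceeds an absolute constant, no first-order span method guarantees a relative error below $c\exp(-C\mathcal E_T)$. Second, a gradient-type method attains $4\exp(-c\,\mathcal E_T/\Gamma)$. Here $\Gamma=O(\sqrt{\log\log\kappa})$, and also $\Gamma=O(\sqrt{\log\log n})$ for $n$ nodes with equal smoothness constants. This method uses exact gradients, long messages, the initial global gradient and advance knowledge of the graphs. Its guarantee is an average over nodes carrying 99% of the total smoothness. For node-symmetric sequences with equal smoothness constants, the exponents match up to absolute constants, and a contraction property of linear consensus with signed weights is necessary as well as sufficient. Finally, we construct networks on which the usual argument with two distant groups of nodes loses an unbounded factor.

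## 1. Introduction

We consider the problem
$$
\min_{x\in\mathbb R^d}\ f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad n\ge2. \tag{1}
$$
The function $f_i$ is $L_i$-smooth, may be non-convex, and is available only to node $i$. The average $f$ satisfies the PL-condition [2] with constant $\mu$. In round $t=0,1,\dots$ the nodes communicate over a graph $\mathcal G^t$. We write $L_g=\frac1n\sum_iL_i$, $L_l=\max_iL_i$ and $\kappa=L_g/\mu$.

Kuruzov, Alkousa, Stonyakin and Gasnikov [1] solve (1) by gradient descent with a consensus subroutine. They assume doubly stochastic matrices $\mathbf W^t$, supported on $\mathcal G^t$, with a *contraction property*: any $\tau$ consecutive matrices reduce the distance to consensus by a factor $1-\lambda$. Their method makes $O(\kappa\log\frac1\varepsilon)$ gradient steps. Each is followed by $\tau/\lambda$ rounds, times a logarithm of the consensus accuracy.

One can test such a bound by building a bad network with the given $\tau$ and $\lambda$. That says little about the network at hand. A single node that is often absent makes $\tau$ large, and it is unclear whether this must slow down every method. We therefore fix the sequence $\{\mathcal G^t\}$ and the constants $L_i$, and ask how far the guarantee of [1] can be improved *on this sequence*.

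### 1.1. Related works

Yue, Fang and Lin [3] proved that PL-minimization needs $\Omega(\kappa\log\frac1\varepsilon)$ gradients. Bai, Liu and Luo [4] derived $\Omega(\kappa\gamma^{-1/2}\log\frac1\varepsilon)$ communication rounds on a path with spectral gap $\gamma$. This is the closest earlier lower bound.

For time-varying networks, lower bounds have been proved on stars with a moving center [5], on sun-shaped graphs [6] and on modified expanders [7]. The bounds in [5, 7] concern strongly convex problems, and [6] concerns non-convex ones. All follow the scheme of [8, 9], in which a chain function is divided between two distant groups of nodes, and all are stated for networks built for the purpose. Graph-dependent time complexities for fixed networks with delays or bandwidth limits appear in [10, 11]. Upper bounds in terms of average client absence appear in [12]. We know of no earlier nearly matching bounds for (1) on an arbitrary prescribed sequence of graphs.

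We borrow several tools.

- Our semidefinite program is a bipartite relative of Lovász's theta function [13], as in Haemers' bound for bicliques [14].
- Chains made of a quadratic and a separable non-convex term come from [15, 3].
- Signed consensus weights were studied in [16]. Discarding few nodes to obtain a spectral bound has a counterpart in the theory of asymptotic expanders [17].
- The algorithm uses gradient tracking [18], the push–pull scheme [19], linear prediction of delayed iterates [20] and error feedback [21].
- Its analysis uses the square-function and almost-orthogonality arguments of harmonic analysis [22].

### 1.2. Our contributions

- We define an exponent $\mathcal E_T$ for every graph sequence and all positive $L_i$. For $\kappa\ge C$, we prove that span methods cannot guarantee a relative error below $c\exp(-C\mathcal E_T)$ (Theorem 3.2).
- We give a span method with error $4\exp(-c\,\mathcal E_T/\Gamma)$, where $\Gamma$ is the square root of a double logarithm (Theorem 4.5). It needs the graph sequence in advance, exact gradients, long messages and $\nabla f(0)$. The error is averaged over nodes carrying 99% of the total smoothness. No relation between $\kappa$, $T$ and the network is required.
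- For equal $L_i$, we remove $\Gamma$ on node-symmetric sequences and evaluate $\mathcal E_T$ for arbitrary absences of a minority of nodes. In one example the round count of [1] improves by a factor of order $n/\sqrt{\log\log n}$. We also show that two groups of nodes cannot replace the semidefinite program (Section 5).

## 2. Fundamentals and assumptions

The letters $c,C$ denote positive absolute constants that may change from line to line. Logarithms are natural.

**Assumption 2.1.** The gradient of $f_i$ is $L_i$-Lipschitz, with $L_i>0$.

**Assumption 2.2.** For all $x$, $f(x)-f^*\le\frac1{2\mu}\|\nabla f(x)\|^2$, where $f^*=\inf f$ and $\kappa=L_g/\mu\ge1$.

Put
$$
\pi_i=\frac{L_i}{nL_g},\qquad \varphi_i=\frac{f_i}{L_i},\qquad F=\sum_i\pi_i\varphi_i=\frac f{L_g}.
$$
Then $\pi$ is a probability vector, $\varphi_i$ and $F$ are 1-smooth, and $F-F^*\le\frac\kappa2\|\nabla F\|^2$.

For a stack $\mathbf X=(x_1,\dots,x_n)$ of vectors, let $\bar x=\sum_i\pi_ix_i$ and $\|\mathbf X\|^2=\sum_i\pi_i\|x_i\|^2$. Inner products of stacks, operator norms and adjoints of $n\times n$ matrices all refer to this weighted norm. We write $J=\mathbf 1\pi^\top$. The symbol $\mathbf 1_A$ denotes the indicator of a set of nodes, either as a vector or as a diagonal matrix.

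### 2.1. Decentralized methods

The graphs may be directed or disconnected. Round $t$ takes place between times $t$ and $t+1$. We use the standard span model [4, 5, 7, 9].

**Definition 2.3.** In a *span method*, every node has a memory, which is a linear subspace of $\mathbb R^d$. Initially it is spanned by $\nabla f(0)$. At each time, node $i$ may repeatedly adjoin $\nabla f_i(x)$ for points $x$ in its memory. In each round it may adjoin the memories of its in-neighbors. The outputs at time $T$ are points of the memories.

If $\nabla f(0)$ is not given, one initial exchange of the vectors $\nabla f_i(0)$ among all nodes provides it.

### 2.2. The exponent of a network

For integers $0\le s\le t$, write $i\to j$ *in the window* $[s,t]$ if a message held by $i$ at time $s$ can be at $j$ at time $t$. Always $i\to i$. A matrix $M$ is *admissible* for the window if $M_{ji}=0$ unless $i\to j$. The nodes can apply such a matrix during the window by forwarding vectors.

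**Definition 2.4.** Let
$$
\theta(s,t)=\max\big\{\langle\bar u,\bar v\rangle:\ \|u_i\|\le1,\ \|v_j\|\le1,\ \langle u_i,v_j\rangle=0\text{ whenever }i\to j\text{ in }[s,t]\big\},
$$
where $u_i,v_j$ range over a Euclidean space. The *exponent* of the network is
$$
\mathcal E_T=\min\sum_k\log\Big(1+\frac1{\kappa\,\theta(s_k,t_k)}\Big). \tag{2}
$$
The minimum is over partitions of $\{0,\dots,T\}$ into intervals $[s_k,t_k]$ of consecutive integers. A window with $\theta=0$ has infinite cost.

The number $\theta(s,t)$ is the value of a semidefinite program in the Gram matrix, so dimension $2n$ suffices. It does not increase when the window grows. If no node of $A$ reaches a node of $B$, then
$$
\pi(A)\pi(B)\le\theta(s,t)\le\sum_{i\not\to j}\pi_i\pi_j. \tag{3}
$$
The left inequality follows by taking $u=\mathbf 1_A$ and $v=\mathbf 1_B$. In particular $\theta(t,t)>0$, so $\mathcal E_T$ is finite. With $\mathcal E_{-1}=0$,
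$$
\mathcal E_t=\min_{0\le s\le t}\Big\{\mathcal E_{s-1}+\log\Big(1+\frac1{\kappa\,\theta(s,t)}\Big)\Big\}. \tag{4}
$$

**Lemma 2.5.** For every window there are an admissible matrix $M$ and nonnegative vectors $\alpha,\beta$ with $\bar\alpha+\bar\beta=\theta(s,t)$ such that, for all stacks $\mathbf U,\mathbf V$,
$$
\langle\mathbf V,(J-M)\mathbf U\rangle\le\|\sqrt\alpha\,\mathbf U\|^2+\|\sqrt\beta\,\mathbf V\|^2. \tag{5}
$$
Consequently $|\langle\mathbf V,(J-M)\mathbf U\rangle|\le2\|\sqrt\alpha\,\mathbf U\|\,\|\sqrt\beta\,\mathbf V\|$.

*Proof.* The Gram matrix $\frac12I$ is strictly feasible, so the dual optimum is attained and there is no duality gap. Denote the multipliers of the three groups of constraints by $\pi_i\alpha_i$, $\pi_j\beta_j$ and $\pi_jM_{ji}$. Dual feasibility is (5). For the last claim, replace $(\mathbf U,\mathbf V)$ by $(r\mathbf U,\pm\mathbf V/r)$ and minimize over $r>0$. ∎

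## 3. Lower bound for the PL-minimization problem

We need a chain whose links have prescribed, possibly very different, strengths. The following lemma is proved in Appendix A.

**Lemma 3.1.** Let $K\ge1$ and $\theta_1,\dots,\theta_N\in(0,1]$. There is a function
$$
G(y)=\sum_{k=0}^NH_k(y_k)-\sum_{k=1}^Nc_ky_{k-1}y_k
$$
on $\mathbb R^{N+1}$ with the following properties.

(a) $0<c_k\le\theta_k$, each $H_k$ is 10-smooth, and $H_k'(0)=0$ for $k\ge1$.

(b) $\min G=0<G(0)$, and $G\le CK\|\nabla G\|^2$ everywhere.

(c) If $y_N=0$, then $G(y)\ge\frac1{20}G(0)\prod_{k=1}^N\big(1+\frac1{K\theta_k}\big)^{-8}$.

We realize each product $y_{k-1}y_k$ through an auxiliary block of variables. Node $i$ writes into this block in the direction $u_i$ and reads from it in the direction $v_i$. The link is present in the average function, but no node can detect it before the corresponding window ends.

**Theorem 3.2.** Fix any graph sequence, any $L_1,\dots,L_n>0$, any $\mu$ with $\kappa\ge C$, and any $T\ge0$. There are functions satisfying Assumptions 2.1 and 2.2, with $f(0)>f^*$, such that every output $x$ of every span method at time $T$ obeys
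$$
f(x)-f^*\ge\tfrac1{20}\exp(-C\mathcal E_T)\,\big(f(0)-f^*\big).
$$

*Proof.* Let $[s_1,t_1],\dots,[s_N,t_N]$ attain the minimum in (2), and put $\theta_k=\theta(s_k,t_k)$. Apply Lemma 3.1 with $K=\kappa/C_1$, for a large absolute constant $C_1$. Scaling down optimal vectors in Definition 2.4 gives feasible vectors $u_i^k,v_i^k\in\mathbb R^{2n}$ for the $k$-th window with $\langle\bar u^k,\bar v^k\rangle=c_k$.

The variable is $x=(y,w)$ with $w=(w_1,\dots,w_N)$ and $w_k\in\mathbb R^{2n}$. Define $f_i=L_i\varphi_i$ by
$$
14\,\varphi_i=\sum_{k=0}^NH_k(y_k)+\sum_{k=1}^N\Big[\tfrac12\|w_k\|^2-\langle w_k,\,y_{k-1}u_i^k+y_kv_i^k\rangle+\tfrac12y_{k-1}^2\|\bar u^k\|^2+\tfrac12y_k^2\|\bar v^k\|^2\Big].
$$
The bilinear part is 2-smooth and the rest is 12-smooth, so Assumption 2.1 holds.

Averaging and completing the squares gives
$$
\Phi:=14F=G(y)+\tfrac12\|w-By\|^2,\qquad (By)_k=y_{k-1}\bar u^k+y_k\bar v^k,\qquad\|B\|\le2.
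$$
Since $\nabla_w\Phi=w-By$ and $\nabla G=\nabla_y\Phi+B^\top\nabla_w\Phi$, we have $\|\nabla G\|^2\le5\|\nabla\Phi\|^2$. Property (b) then gives $\min\Phi=0$ and $\Phi\le CK\|\nabla\Phi\|^2$. Thus Assumption 2.2 holds for large $C_1$.

For $t\in[s_k,t_k]$, let $\mathcal V_{j,t}$ be the subspace defined by
$$
y_l=0\ \ (l\ge k),\qquad w_l=0\ \ (l>k),\qquad w_k\in\operatorname{span}\{u_i^k:\ i\to j\text{ in }[s_k,t]\}.
$$
We claim that it contains the memory of node $j$ at time $t$. There are three things to check.

- The vector $\nabla f(0)$ has only a $y_0$-component.
- At a point of $\mathcal V_{j,t}$, orthogonality gives $14\,\partial_{y_k}\varphi_j=-\langle w_k,v_j^k\rangle=0$. Also $14\nabla_{w_k}\varphi_j=w_k-y_{k-1}u_j^k$, and all later partial derivatives vanish. Hence $\nabla\varphi_j$ maps $\mathcal V_{j,t}$ into itself.
- If $i=j$ or $i$ sends to $j$ in round $t$, then $\mathcal V_{i,t}\subset\mathcal V_{j,t+1}$. For $t<t_k$ this follows by extending paths. For $t=t_k$, the next subspace leaves $y_k$ and $w_k$ unrestricted.

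Therefore every output at time $T$ has $y_N=0$. We conclude by property (c), the relations $\Phi\ge G$ and $\Phi(0)=G(0)$, and the inequality $\log(1+C_1z)\le C_1\log(1+z)$. ∎

**Remark 1.** The theorem permits unlimited local computation, unlimited messages and full knowledge of the graphs. On a path with equal $L_i$, the two outer thirds in (3) give $\mathcal E_T\le C(1+T/n)/\kappa$. This recovers the bound of [4].

## 4. Algorithm for the PL-minimization problem

The matrix in Lemma 2.5 need not be stochastic or contractive. We first obtain both properties after discarding a few nodes. Put $\eta=1/100$ and $\epsilon_0=\eta^4/65$.

**Lemma 4.1.** Suppose that a window has $\theta\le\epsilon_0b$, where $0\le b\le1$.

(a) *Pull.* For every set $S$ with $\pi(S^c)\le\eta^2$, there are a set $S'$ with $\pi(S'^c)\le\eta^2b$ and an admissible matrix $P=\mathbf 1_{S'}P\mathbf 1_S$ such that
$$
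P\mathbf 1=\mathbf 1_{S'},\qquad\|P-J\|\le3\eta,\qquad\|\mathbf 1_AP\|\le2\sqrt{\pi(A)}+\sqrt b\quad\text{for all }A.
$$

(b) *Push.* For every set $U$ with $\pi(U^c)\le\eta^2$, there are a set $U'$ with $\pi(U'^c)\le\eta^2b$ and an admissible matrix $Q=\mathbf 1_UQ\mathbf 1_{U'}$ such that
$$
Q^*\mathbf 1=\mathbf 1_{U'},\qquad\|Q-J\|\le3\eta,\qquad\|Q\mathbf 1_A\|\le2\sqrt{\pi(A)}+\sqrt b\quad\text{for all }A.
$$

The proof is in Appendix B. A pull preserves consensus. A push preserves the average of any stack supported on $U'$. We call the nodes outside $S'$, or outside $U'$, *exceptional*.

The method makes its steps at times called *ticks*. Several ticks may coincide in time. Theorem 4.5 will show how to choose them on any network.

**Assumption 4.2.** Times $0\le t_0\le\dots\le t_N$ and numbers $1\ge\vartheta_0\ge\vartheta_1\ge\dots\ge0$ with a finite sum satisfy, for $R=2^m$ and $0\le k\le N-R$,
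$$
\theta(t_k,t_{k+R})\le\epsilon_0b_m,\qquad b_m:=\vartheta_mR^{-1}e^{-R/\kappa}.
$$

Put $\Gamma_\vartheta=\sqrt{\log(3+\sum_{m\ge0}\vartheta_m)}$, and let $b_m=\vartheta_m=1$ for $m<0$. In the description and analysis of the method, windows are measured in ticks.

### 4.1. The core and the cells

Let $S_0$ contain all nodes. Going forward, Lemma 4.1(a) gives pulls $P_k$ from $S_k$ to $S_{k+1}$ on the windows $[k,k+1]$. Let $U_N$ contain all nodes. Going backward, part (b) gives pushes $Q_k$ from $U_k$ to $U_{k+1}$. These sets form a moving *core*, which plays the role of a server.

Any product of consecutive $Q_k$ has norm at most 2. Indeed, after restriction to the first sender set, the average $\bar y$ is preserved and $\|Q_k\mathbf Y\|\le\|\bar y\|+3\eta\|\mathbf Y\|$ at every step. By adjoints, the same bound holds for consecutive $P_k$.

For every window $[l,l+R]\subset[0,N]$ with $R=2^m$ and $R\mid l$, fix a pull from $S_l$ and a push into $U_{l+R}$, both with $b=b_m$.

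A *dyadic interval* is $I=[a,a+R)$ with $R=2^m$, $a\ge0$ and $R\mid a$. It uses the pulls on $[a-2R,a-R]$ and $[a+R,a+2R]$, and the pushes on $[a-R,a]$ and $[a+2R,a+3R]$. Windows not contained in $[0,N]$ are omitted. Let $B_I$ be the union of the exceptional sets of the remaining windows, so that $\pi(B_I)\le b_m$.

Call $I$ *forbidden* for node $i$ if $i\in B_{I'}$ for some dyadic $I'$ with
$$
\operatorname{dist}(I,I')\le4(|I'|-|I|).
$$
The *cells* of $i$ are the maximal dyadic intervals that have length one or have a forbidden half. Intervals longer than $N$ are never forbidden, so the cells partition the ticks. Let $A_I$ be the set of nodes having $I$ as a cell. We need three properties.

1. *A cell is not forbidden.* Otherwise its parent would contradict maximality. Hence $A_I\cap B_I=\varnothing$.
2. *If $|I|=2^m$, then $\pi(A_I)\le Cb_{m-1}$.* For $m\ge1$, only boundedly many $I'$ of each length can forbid a half of $I$, and $\sum_{l\ge m-1}b_l\le2b_{m-1}$. For $m=0$ the claim is trivial.
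3. *Adjacent cells of a node differ in length by at most a factor of two.* Suppose a half of a cell of length $R$ is forbidden by $I'$. An interval adjacent to this cell is within distance $4|I'|-2R+R$ of $I'$. If its length is at most $R/4$, it is forbidden too.

### 4.2. The method

A node with a long cell reports its gradient in advance, at a predicted point. Later it reports the error of this forecast. Each pushed stack is called a *packet* and is due at a specified tick.

> **Algorithm 1.** Gradient tracking with forecasts and corrections.
>
> **Require:** ticks and cells as above, step size $\gamma$.
>
> Set $\mathbf X^0=0$ and $\mathbf Y^0=\mathbf 1_{U_0}\nabla F(0)/\pi(U_0)$. For $k=0,\dots,N-1$, compute
> $$\mathbf X^{k+1}=P_k(\mathbf X^k-\gamma\mathbf Y^k),\qquad\mathbf Y^{k+1}=Q_k\mathbf Y^k+\mathbf D^{k+1},$$
> where $\mathbf D^k$ is the sum of the packets due at tick $k$. Carry all old iterates forward with the matrices $P_k$. Carry packets that have arrived but are not yet due with the matrices $Q_k$.
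>
> In parallel, for each dyadic $I=[a,a+R)$, the nodes $i\in A_I$ do the following.
>
> 1. On $[a-2R,a-R]$, pull copies $\tilde x_i^l$ of the old iterates, with $\tilde x_i^l=0$ for $l\le0$. For $k\in I$, compute $g_i^k=\nabla\varphi_i(2\tilde x_i^{k-3R}-\tilde x_i^{k-6R})$.
> 2. On $[a-R,a]$, push $g_i^k-g_i^{k-1}$, due at tick $k$, for each $k\in I$. Here $g_i^{-1}=\nabla\varphi_i(0)$.
> 3. On $[a+R,a+2R]$, pull copies $\check x_i^k$ of the iterates with $k\in I$. Compute $r_i^k=g_i^k-\nabla\varphi_i(\check x_i^k)$.
> 4. On $[a+2R,a+3R]$, push $r_i^{k-1}\mathbf 1_{\{k-1\in I\}}-r_i^k\mathbf 1_{\{k\in I\}}$, due at tick $k+3R$, for $a\le k\le a+R$.
>
> **Return** $\mathbf X^N$.

The method is well defined. By property 3, the preceding cell has length $R'\ge R/2$, so $g_i^{a-1}$ is available at tick $a-2R'\le a-R$. Transmissions scheduled before tick 0 would carry only zeros. Work for packets due after tick $N$ is omitted. Each node computes at most $2(N+1)$ gradients.

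Let $A_m(k)$ be the set of nodes whose cell at tick $k$ has length $2^m$. It is empty for $k<0$. Since pushes preserve averages,
$$
\bar y^k=\sum_i\pi_ig_i^k-\sum_m\ \sum_{i\in A_m(k-3\cdot2^m)}\pi_i\,r_i^{k-3\cdot2^m}. \tag{6}
$$

For the analysis, define virtual iterates by $x^k=0$ for $k\le0$ and
$$
\mathbf Z^k=\mathbf X^k-\mathbf 1_{S_k}x^k,\qquad w^k:=x^{k+1}-x^k=\bar z^k-\gamma\bar y^k,\qquad0\le k\le N.
$$
Because $P_k\mathbf 1_{S_k}=\mathbf 1_{S_{k+1}}$ as vectors, we have $\mathbf Z^0=0$ and
$$
\mathbf Z^{k+1}=\mathbf 1_{S_{k+1}}(P_k-J)(\mathbf Z^k-\gamma\mathbf Y^k). \tag{7}
$$

For a sequence of vectors or stacks, let
$$
|u|^2=\sum_{k=0}^N\omega^{2k}\|u^k\|^2,\qquad\omega=\exp\frac{\gamma}{8\kappa}.
$$
The next lemma, proved in Appendix C, is the main estimate. Prediction makes the errors from different cell lengths square-summable. The corrections make these errors almost orthogonal in time.

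**Lemma 4.3.** Under Assumptions 2.1 and 4.2, for $\kappa\ge1$ and $0<\gamma\le1/100$,
$$
|\mathbf D|\le C(|w|+|\mathbf Z|),\qquad|\bar y-\nabla F(x)|\le C\Gamma_\vartheta(|w|+|\mathbf Z|).
$$

**Theorem 4.4.** Under Assumptions 2.1, 2.2 and 4.2, run Algorithm 1 with $\gamma=c/\Gamma_\vartheta$. Then $\pi(S_N)\ge0.99$ and
$$
\sum_{i\in S_N}\pi_i\big(f(x_i^N)-f^*\big)\le3\exp\Big(-\frac{\gamma N}{4\kappa}\Big)\big(f(0)-f^*\big).
$$

*Proof.* By (7) and $\omega\le2$, we have $|\mathbf Z|\le6\eta(|\mathbf Z|+\gamma|\mathbf Y|)$. Hence
$$
|\mathbf Z|\le7\eta\gamma|\mathbf Y|,\qquad|w|\le2\gamma|\mathbf Y|. \tag{8}
$$
Applying $I-J$ to the recursion for $\mathbf Y$ gives
$$
\|\mathbf Y^k\|\le\|\bar y^k\|+3\eta\|\mathbf Y^{k-1}\|+\|\mathbf D^k\|\qquad(k\ge1).
$$
Also $\|\mathbf Y^0\|\le2\|\bar y^0\|$. For small $c$, Lemma 4.3 and (8) yield $|\mathbf Y|\le3|\bar y|$ and $|\bar y-\nabla F(x)|\le\eta|\mathbf Y|$. Thus $|\mathbf Y|\le4|\nabla F(x)|$.

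Write $w^k=-\gamma(\nabla F(x^k)+e^k)$. The preceding bounds give $|e|\le8\eta|\mathbf Y|\le\frac12|\nabla F(x)|$. With $\Delta_k=F(x^k)-F^*$, smoothness implies
$$
\Delta_{k+1}\le\Delta_k-\tfrac\gamma2\|\nabla F(x^k)\|^2+\tfrac\gamma2\|e^k\|^2.
$$
Multiply by $\omega^{2k}$ and sum over $0\le k\le N$. The PL-condition gives $(1-\omega^{-2})\Delta_k\le\frac\gamma8\|\nabla F(x^k)\|^2$, so
$$
\omega^{2N}\Delta_{N+1}+\tfrac\gamma4|\nabla F(x)|^2\le\Delta_0.
$$

Every 1-smooth function bounded below satisfies $F(x')-F^*\le2(F(x)-F^*)+\|x'-x\|^2$. Taking $x=x^{N+1}$ and using (8), we obtain
$$
\sum_{i\in S_N}\pi_i\big(F(x_i^N)-F^*\big)\le2\Delta_{N+1}+(\|\mathbf Z^N\|+\|w^N\|)^2\le\omega^{-2N}(2+576\gamma)\Delta_0.
$$
This proves the theorem for $\gamma\le1/576$. ∎

It remains to choose the ticks. The exponent itself serves as the clock.

**Theorem 4.5.** Fix any graph sequence, any $L_1,\dots,L_n>0$, any $\mu$ with $\kappa\ge1$, and any $T\ge0$. Put
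$$
\Gamma=\sqrt{\log\log\big(16\min\{\kappa,\ 1/\pi_{\min}\}\big)},\qquad\pi_{\min}=\min_i\pi_i.
$$
There are a span method and a set $S$ with $\pi(S)\ge0.99$, both depending only on these data, such that under Assumptions 2.1 and 2.2 the outputs at time $T$ satisfy
$$
\sum_{i\in S}\pi_i\big(f(x_i)-f^*\big)\le4\exp(-c\,\mathcal E_T/\Gamma)\,\big(f(0)-f^*\big).
$$

*Proof.* Let $N=\lceil\epsilon_0\kappa\mathcal E_T\rceil-1$ and
$$
t_k=\min\{t\ge0:\ \mathcal E_t>k/(\epsilon_0\kappa)\},\qquad0\le k\le N.
$$
Then $t_N\le T$. By (4),
$$
\log\Big(1+\frac1{\kappa\,\theta(t_k,t_{k+R})}\Big)\ge\mathcal E_{t_{k+R}}-\mathcal E_{t_k-1}>\frac R{\epsilon_0\kappa}.
$$
Since $e^z-1\ge ze^{z/2}$ for $z\ge0$, this gives $\theta(t_k,t_{k+R})\le\epsilon_0R^{-1}e^{-2R/\kappa}$.

By (3), a nonzero $\theta$ is at least $\pi_{\min}^2$. Hence Assumption 4.2 holds with $\vartheta_m=e^{-2^m/\kappa}$ for $2^m\le\pi_{\min}^{-2}$ and $\vartheta_m=0$ otherwise. We have
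$$
\sum_m\vartheta_m\le C\log\big(2\min\{\kappa,1/\pi_{\min}\}\big),
$$
so $\Gamma_\vartheta\le C\Gamma$. Theorem 4.4 finishes the proof. ∎

**Remark 2.** Some nodes may be isolated throughout, so the guarantee cannot extend to all nodes. Accuracy $\varepsilon$, when the network provides enough ticks for it, costs $O(\Gamma\kappa\log\frac1\varepsilon)$ gradients per node.

## 5. Examples of networks

### 5.1. The contraction property

Let $W$ be admissible for a window. For feasible vectors in Definition 2.4,
$$
\langle\bar u,\bar v\rangle=\sum_{i,j}(1-nW_{ji})\pi_i\pi_j\langle u_i,v_j\rangle.
$$
Since $n\sum_i\pi_i^2\le L_l/L_g$, we get, in the ordinary spectral norm,
$$
\theta\le\frac{L_l}{L_g}\Big\|W-\frac1n\mathbf 1\mathbf 1^\top\Big\|_2. \tag{9}
$$

Under the contraction property of [1], place a tick every $\tau\lceil C\lambda^{-1}\log(eL_l/L_g)\rceil$ rounds. By (9), Assumption 4.2 holds with $\vartheta_m=2^{-m}$. Theorem 4.4 then needs
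$$
O\Big(\kappa\,\frac\tau\lambda\,\log\frac{eL_l}{L_g}\,\log\frac1\varepsilon\Big)
$$
rounds, as one expects from gradient tracking. For symmetric networks we also obtain a converse.

**Corollary 5.1.** Let all $L_i$ be equal, let $\kappa\ge C$, and suppose that a transitive group of permutations of the nodes preserves every $\mathcal G^t$. Let $N_T$ be the largest $N$ for which there are times $0=s_0<\dots<s_N\le T$ such that each window $[s_{k-1},s_k]$ has an admissible real matrix $W$ with
$$
W\mathbf 1=W^\top\mathbf 1=\mathbf 1,\qquad\|W-J\|\le\tfrac12.
$$
Then the relative errors in Theorems 3.2 and 4.5 may be replaced by $c\exp(-CN_T/\kappa)$ and $C\exp(-cN_T/\kappa)$, respectively.

*Proof.* For the upper bound, place a tick after every $r$ of these windows, where $r$ is a large absolute constant. Apply (9) and Theorem 4.4 with $\vartheta_m=2^{-m}$.

For the lower bound, consider a window with $\theta\le1/5$, and average (5) over the group. The vectors $\alpha,\beta$ become constant, so $\|M-J\|\le2\sqrt{\bar\alpha\bar\beta}\le1/5$. All row and column sums of $M$ equal one number $\sigma\ge4/5$. Thus $W=M/\sigma$ has the required properties.

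Now choose $s_{k+1}$ as the first time with $\theta(s_k,s_{k+1})\le1/5$. By (3), $\theta(t,t)\ge2/9$, so these times increase strictly. The intervals $[s_k,s_{k+1}-1]$, with the last one cut at $T$, form a partition into at most $N_T+1$ windows with $\theta>1/5$. Hence $\mathcal E_T\le5(N_T+1)/\kappa$. ∎

This covers every sequence of Cayley graphs on a fixed group, including one-peer hypercube and exponential schedules.

### 5.2. Absent nodes

**Corollary 5.2.** Let all $L_i$ be equal. In each round, let more than half of the nodes be awake and form a clique, while the others are isolated. Let $p(s,t)$ be the fraction of nodes that sleep through all rounds $s,\dots,t-1$, with $p(s,s)=1$. Replacing $\theta$ by $p$ in (2) changes $\mathcal E_T$ by a factor of at most $9/2$.

*Proof.* By (3), $\theta\ge\frac29p$, which gives one direction.

Any two awake sets intersect. So for $s\le m<t$, a node awake in one of the rounds $s,\dots,m$ reaches every node awake in one of the rounds $m,\dots,t-1$. By (3),
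$$
\theta:=\theta(s,t)\le p(s,m+1)+p(m,t).
$$
Take the largest $m\le t$ with $p(s,m)\ge\theta/2$. If $m<t$, then also $p(m+1,t)\ge\theta/2$. Every window therefore splits into at most two windows with $p\ge\theta/2$. This increases its cost by a factor of at most 4. ∎

For example, let node $i$ be awake exactly in the rounds divisible by $\lceil n/(2i)\rceil$, and let $\kappa\ge\max\{n,C\}$. Then $p(s,s+r)\le1/(2r)$ for $r\ge1$, and $p(s,s+r)=0$ for $r\ge n/2$. Hence $\mathcal E_T$ is of order $(T+1)/\kappa$, and
$$
O\Big(\kappa\sqrt{\log\log n}\,\log\frac1\varepsilon\Big)
$$
rounds suffice. The contraction property needs $\tau\ge n/2$ for any choice of mixing matrices, so [1] uses $\Omega(n\kappa\log\frac1\varepsilon)$ rounds. Even the average period between appearances, which is of order $\log n$, overestimates the slowdown.

### 5.3. Two groups of nodes are not enough

Define $\mathcal E_T^{\rm set}$ by (2), with $\theta$ replaced by the largest product $\pi(A)\pi(B)$ allowed in (3). This describes the classical splitting argument, even if the two groups are chosen anew in every window.

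**Theorem 5.3.** For every integer $R\ge2$ there is a periodic sequence of undirected graphs such that, for equal $L_i$, all $\kappa\ge R$ and all $T$,
$$
\mathcal E_T\le\frac5\kappa\Big\lceil\frac{T+1}{R+1}\Big\rceil,\qquad\mathcal E_T^{\rm set}\ge\frac{T+1}{3\kappa}.
$$

The proof is in Appendix D. On this network, for $\kappa\ge\max\{R,C\}$ and small $\varepsilon$, Theorem 3.2 requires $\Omega(R\kappa\log\frac1\varepsilon)$ rounds. With $\mathcal E_T^{\rm set}$ it would give only order $\kappa\log\frac1\varepsilon$.

## 6. Conclusion

For span methods and $\kappa\ge C$, formula (2) determines the best convergence exponent on every prescribed time-varying network, up to a factor $O(\Gamma)$. It shows when the parameters $\tau,\lambda$ of [1] describe the real difficulty and when they overstate it.

We do not know whether $\Gamma$ can be removed in general. We also leave open whether the same exponent is attainable with short messages, or efficiently without advance knowledge of the graphs. The inexact oracles and saddle-point problems of [1] are not treated here.

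## Appendix A. Proof of Lemma 3.1

**Construction.** Set $\sigma_N=K$ and $g_0=1$. For $1\le k\le N$, let
$$
\sigma_{k-1}=\max\Big\{\min\{K,\theta_k^{-1}\},\ \frac{\sigma_k}2\Big\},\qquad g_k=g_{k-1}\frac{\min\{1,K\theta_k\}}{1+\sigma_{k-1}/K}.
$$
Put $\ell_k=\sigma_kg_k$, $E_k=\sigma_kg_k^2$ and $r_k=E_{k+1}/E_k$, with $r_N=0$. Then
$$
1\le\sigma_k\le K,\qquad g_{k+1}\le g_k,\qquad r_k\le2,\qquad r_kg_k\le2g_{k+1}.
$$
Moreover, $g_k^2-g_{k+1}^2\ge E_k/(2K)$ for $k<N$, and $E_N=Kg_N^2$. Therefore
$$
\sum_{l\ge k}E_l\le2Kg_k^2. \tag{10}
$$

Let $\psi(z)=\frac72(z-1)^2$ for $z\ge\frac12$, and $\psi(z)=\frac74-\frac72z|z|$ for $z<\frac12$. This function is nonnegative and 7-smooth, and $\psi'(0)=0$. With $z_k=y_k/\ell_k$ and $z_{-1}=1$, define
$$
G(y)=\sum_{k=0}^NE_k\Big[\tfrac12(z_k-z_{k-1})^2+\psi(z_k)\Big].
$$

**Property (a).** The cross coefficients are $c_k=g_k/(\sigma_{k-1}g_{k-1})\le\theta_k$. The remaining terms in $y_k$ have smoothness constant at most $(8+r_k)/\sigma_k\le10$. For $k\ge1$, their derivative at zero vanishes.

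**Property (b).** Clearly $G\ge0$, with equality when all $z_k=1$, and $G(0)>0$. We have $\partial_kG=g_kD_k$, where
$$
D_k=(z_k-z_{k-1})+r_k(z_k-z_{k+1})+\psi'(z_k).
$$

Let $n_k=\max\{-z_k,0\}$. The formula for $D_k$ gives $7n_k\le|D_k|+n_{k-1}+r_kn_{k+1}$. Multiplying by $g_k$ and taking Euclidean norms, we get
$$
4\Big(\sum_kg_k^2n_k^2\Big)^{1/2}\le\|\nabla G\|.
$$

Let $q$ be the first index with $z_q<\frac12$, and let $q=N+1$ if there is none. If $q\le N$, then $z_{q-1}\ge\frac12$ and $\psi'(z_q)=-7|z_q|$. Hence $D_q\le-\frac12+r_qn_{q+1}$, which implies $g_q\le4\|\nabla G\|$. In either case, (10) gives
$$
\mathcal T:=\sum_{k\ge q}E_k\le32K\|\nabla G\|^2.
$$

Let $d_k=\operatorname{dist}(z_k,\{0,1\})$ and $\chi_k=\mathbf 1_{\{k\ge q\}}$. Then
$$
|\psi'(z_k)|=7d_k,\qquad|z_k-z_{k-1}|\le d_k+d_{k-1}+\chi_k,\qquad\psi(z_k)\le\tfrac72d_k^2+\tfrac74\chi_k. \tag{11}
$$
It follows that
$$
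4d_k\le|D_k|+d_{k-1}+r_kd_{k+1}+\chi_k+r_k\chi_{k+1}.
$$
In the norm $\|d\|_E^2=\sum_kE_kd_k^2$, both maps $d\mapsto(d_{k-1})_k$ and $d\mapsto(r_kd_{k+1})_k$ have norm at most $\sqrt2$. Therefore $\|d\|_E\le\|D\|_E+3\sqrt{\mathcal T}$. Finally, $\|D\|_E^2\le K\|\nabla G\|^2$, and (11) gives $G\le C(\|d\|_E^2+\mathcal T)$. This proves (b).

**Property (c).** By (10), $G(0)\le\frac92K$. If $y_N=0$, then $G(y)\ge\frac74Kg_N^2$. The recursion for $\sigma_k$ gives
$$
\sum_{k=1}^N\sigma_{k-1}\le K+2\sum_{k=1}^N\min\{K,\theta_k^{-1}\}.
$$
Using $\min\{1,z\}\le\log(1+z)/\log2$, we obtain
$$
-\log g_N\le1+4\sum_{k=1}^N\log\Big(1+\frac1{K\theta_k}\Big).
$$
Since $\frac7{18}e^{-2}>\frac1{20}$, property (c) follows. ∎

## Appendix B. Proof of Lemma 4.1

Take $M,\alpha,\beta$ from Lemma 2.5, and let $E=M-J$. Define
$$
A_0=S\cap\{i:\alpha_i\le\theta/\eta^2\},\qquad A_1=\{j:\beta_j\le1\}.
$$
By Markov's inequality, $\pi(A_0^c)\le2\eta^2$ and $\pi(A_1^c)\le\theta$. By Lemma 2.5, $\|\mathbf 1_{A_1}E\mathbf 1_{A_0}\|\le2\sqrt\theta/\eta$.

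Let $S'=\{j\in A_1:|(E\mathbf 1_{A_0})_j|\le1/4\}$. Chebyshev's inequality gives
$$
\pi(S'^c)\le\theta+64\theta/\eta^2\le\eta^2b.
$$
For $j\in S'$ we have $(M\mathbf 1_{A_0})_j\ge\frac12$. Define $P$ by restricting $M$ to rows in $S'$ and columns in $A_0$, and dividing each of these rows by its sum. Then $P$ is admissible and $P\mathbf 1=\mathbf 1_{S'}$.

Let $\nu(\mathbf X)=\sum_{i\in A_0}\pi_ix_i/\pi(A_0)$. The stack $\mathbf 1_{A_0}(\mathbf X-\mathbf 1\nu(\mathbf X))$ has average zero and norm at most $\|\mathbf X\|$. The matrices $M$ and $E$ agree on it. Consequently
$$
\|P\mathbf X-\mathbf 1_{S'}\nu(\mathbf X)\|\le\frac{4\sqrt\theta}\eta\|\mathbf X\|\le\frac{\eta\sqrt b}2\|\mathbf X\|.
$$
By Cauchy–Schwarz, $\|\nu(\mathbf X)\|\le2\|\mathbf X\|$ and $\|\nu(\mathbf X)-\bar x\|\le\frac32\eta\|\mathbf X\|$. Together with $\pi(S'^c)\le\eta^2$, these estimates prove both norm bounds in (a).

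Reversing the relation $\to$ leaves $\theta$ unchanged. Apply (a) to the reversed relation and the set $U$, and take $Q=P^*$. This proves (b). ∎

## Appendix C. Proof of Lemma 4.3

At level $m$ we write $R=2^m$. Sequences are extended by zero to negative ticks. We repeatedly use
$$
b_{m-1}\le\frac{C\vartheta_{m-1}}Re^{-R/(2\kappa)},\qquad b_{m-2}\le\frac CRe^{-R/(4\kappa)},\qquad\omega^{100R}\le e^{R/(8\kappa)}. \tag{12}
$$

Lemma 4.1, the product bounds and the bound on $\pi(A_I)$ have two consequences for a cell of level $m$.

- The copies of $x^l$ pulled by $A_I$ have an error stack of norm at most $C\sqrt{b_{m-1}}\,\|\mathbf Z^l\|$.
- Pushing a stack from $A_I$ and carrying it until it is due multiplies its norm by at most $C\sqrt{b_{m-1}}$.

**The packets.** Let $d_l=\|w^l\|+\|\mathbf Z^l\|+\|\mathbf Z^{l+1}\|$ for $0\le l<N$, and $d_l=0$ otherwise. Then $|d|\le|w|+2|\mathbf Z|$. Let $\mathbf D_m^k$ be the contribution of level $m$ to $\mathbf D^k$.

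Every pushed vector is a sum of at most two differences of gradients of a 1-smooth function. If $R\nmid k$, the differences involve consecutive ticks in one cell. Hence
$$
\|\mathbf D_m^k\|\le Cb_{m-1}\,(d_{k-3R-1}+d_{k-6R-1}+d_{k-9R-1}).
$$
If $R\mid k$, at most three packets contribute. The cell preceding a forecast packet has length $R/2$, $R$ or $2R$. All points involved are bounded affine combinations of copies of iterates with indices in $[k-13R,k]$. Hence
$$
\|\mathbf D_m^k\|\le Cb_{m-2}\sum_{l=k-13R}^{k-1}d_l.
$$
Each $l$ occurs in at most 13 of the latter sums. Cauchy–Schwarz and (12) give $|\mathbf D_m|\le CR^{-1/2}|d|$. Summing over $m$ proves the first estimate.

**Decomposition of the gradient error.** For $0\le k\le N$, put
$$
\varepsilon_m^k=\sum_{i\in A_m(k)}\pi_i\big[\nabla\varphi_i(2x^{k-3R}-x^{k-6R})-\nabla\varphi_i(x^k)\big].
$$
If all copies were exact, (6) would give
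$$
\bar y^k-\nabla F(x^k)=\sum_m(\varepsilon_m^k-\varepsilon_m^{k-3R}).
$$
The errors of the copies change the $m$-th term by at most $Cb_{m-1}\sum_{p\in\{3,6,9\}}\|\mathbf Z^{k-pR}\|$. By (12), their total weighted norm is at most $C|\mathbf Z|$.

Let $u_m^k=\omega^k\varepsilon_m^k$ and $\tilde w^k=\omega^kw^k$ for $0\le k\le N$, and let both vanish elsewhere. Let $\mathsf S$ be the delay by one tick, and let $\|\cdot\|_2$ be the norm of $\ell_2(\mathbb Z)$. It remains to bound
$$
\Big\|\sum_m(1-\omega^{3R}\mathsf S^{3R})u_m\Big\|_2. \tag{13}
$$

**Square summability.** We have
$$
\|\varepsilon_m^k\|\le Cb_{m-1}\|x^k-2x^{k-3R}+x^{k-6R}\|. \tag{14}
$$
For $k\le N$, the second difference multiplied by $\omega^k$ is a convolution of $\tilde w$. Its Fourier multiplier is
$$
\frac{\zeta(1-\zeta^{3R})^2}{1-\zeta},\qquad|\zeta|=\omega.
$$
With $\varrho=|1-\zeta|$, its modulus is at most $\omega^{6R+1}\min\{4/\varrho,\,9R^2\varrho\}$. Uniformly in $\varrho>0$,
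$$
\sum_m\min\{2^m\varrho,\,(2^m\varrho)^{-1}\}^2\le C.
$$
Plancherel's theorem and (12) therefore give
$$
\sum_m\|u_m\|_2^2\le C|w|^2,\qquad\|u_m\|_2\le C\vartheta_{m-1}e^{-R/(4\kappa)}|w|. \tag{15}
$$
In particular,
$$
\sum_m(\omega^{3R}-1)\|u_m\|_2\le C|w|\sum_m\frac R\kappa e^{-R/(8\kappa)}\le C|w|.
$$
At this cost we may replace (13) by $\|\sum_me_m\|_2$, where $e_m=(1-\mathsf S^{3R})u_m$.

**A shift estimate.** We claim that, for $1\le h\le R$,
$$
\|(1-\mathsf S^h)u_m\|_2\le C\vartheta_{m-1}\sqrt{h/R}\;|w|. \tag{16}
$$

First suppose that $k-h$ and $k$ belong to $[0,N]$ and to the same dyadic interval of length $R$. Then $A_m(k)=A_m(k-h)$, so
$$
\|\varepsilon_m^k-\varepsilon_m^{k-h}\|\le Cb_{m-1}\sum_{p\in\{0,3,6\}}\ \sum_{l=k-h}^{k-1}\|w^{l-pR}\|.
$$
Also
$$
u_m^k-u_m^{k-h}=\omega^k(\varepsilon_m^k-\varepsilon_m^{k-h})+(\omega^h-1)u_m^{k-h}.
$$
By (12) and (15), these ticks contribute at most $C\vartheta_{m-1}(h/R)|w|$ to the norm in (16).

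Every other tick with a nonzero contribution is among the $h$ ticks starting at a multiple of $R$ or at $N+1$. For these ticks we bound $u_m^k$ and $u_m^{k-h}$ separately. By (14), for every $k$,
$$
\|u_m^k\|^2\le Cb_{m-1}^2\,\omega^{12R}R\sum_{l=k-6R}^{k-1}\|\tilde w^l\|^2.
$$
Each $l$ is counted at most $Ch$ times. The squared contribution is thus at most $C\vartheta_{m-1}^2(h/R)|w|^2$, which proves (16).

**Almost orthogonality.** Let $m'\le m-2$. Shifts commute and are unitary, so (15) and (16) imply
$$
|\langle e_{m'},e_m\rangle|\le2\|u_{m'}\|_2\,\big\|(1-\mathsf S^{3\cdot2^{m'}})u_m\big\|_2\le C\vartheta_{m-1}2^{-(m-m')/2}|w|^2.
$$
Fix an integer $q\ge2$. Use this bound for pairs with $|m-m'|\ge q$, and use Cauchy–Schwarz with (15) for the other pairs. We obtain
$$
\Big\|\sum_me_m\Big\|_2^2\le C\Big(q+2^{-q/2}\sum_{m\ge0}\vartheta_m\Big)|w|^2.
$$
The choice $q=2\lceil\log_2(3+\sum_{m\ge0}\vartheta_m)\rceil$ proves the second estimate. ∎

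## Appendix D. Proof of Theorem 5.3

We construct $R$ graphs on the same $n$ nodes with two properties.

(i) In each graph, any two disjoint sets of at least $n/R$ nodes are joined by an edge.

(ii) The window formed by these $R$ rounds has $\theta\ge1/5$.

Append a complete graph and repeat periodically. Property (ii) gives the bound on $\mathcal E_T$.

In $\mathcal E_T^{\rm set}$, windows with more than $R+1$ time points have infinite cost. A single time point costs at least $\log(1+1/\kappa)$. By (i), every other window costs at least $\log(1+R/\kappa)\ge(R+1)/(3\kappa)$. This gives the second bound.

**A polynomial.** Let $\rho=1-1/(8R^2)$, and choose $l_0$ with $\rho^{l_0}\le1-\rho$. The points $\rho,\dots,\rho^{l_0}$ form a $(1-\rho)$-net of $[0,1]$. For polynomials $P$ of degree at most $R$, Markov's inequality states that $\|P'\|_\infty\le2R^2\|P\|_\infty$ on $[0,1]$. Hence
$$
|P(1)|\le2\max_{1\le l\le l_0}|P(\rho^l)|.
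$$
By the Hahn–Banach theorem, there are numbers $c_l$ with $\sum_{l=1}^{l_0}|c_l|\le2$ and $\sum_lc_lP(\rho^l)=-P(1)$ for all such $P$. Thus
$$
h(z)=1+\sum_{l=1}^{l_0}c_lz^l
$$
vanishes at $1,\rho,\dots,\rho^R$.

**The graphs.** Let $D=2R^{2/(1-\rho)}$, which is an integer. Take $n=D2^q$ nodes, with labels $\xi_i\in\{\pm1\}^q$, each label used $D$ times. We will let $q\to\infty$. Independently in each round and for each pair, join $i$ and $j$ with probability
$$
\frac Dn\prod_{l=1}^q(1+\rho\,\xi_{i,l}\xi_{j,l}).
$$

We use reverse hypercontractivity [23]: for uniform $\rho$-correlated $\xi,\xi'\in\{\pm1\}^q$ and nonnegative functions $a,b$,
$$
\mathbb E[a(\xi)b(\xi')]\ge\|a\|_{1-\rho}\|b\|_{1-\rho}.
$$
Take two disjoint sets of at least $n/R$ nodes, and let $a,b\in[0,1]$ be the fractions of each label class that lie in them. Then the expected number of edges between the sets is at least $DnR^{-2/(1-\rho)}=2n$. Hence (i) fails with probability at most $R\,4^ne^{-2n}=o(1)$.

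**The vectors.** Put $H_{ij}=h(\langle\xi_i,\xi_j\rangle/q)$ and $Z_{ij}=H_{ij}\mathbf 1_{\{i\to j\}}$. Note that $H_{ii}=0$. Summing over time-respecting paths with $r$ edges gives
$$
\mathbb E\sum_{i,j}Z_{ij}^2\le n\sum_{r=1}^R\binom RrD^r\,\mathbb E\,h\big(\langle\xi,\xi^{(r)}\rangle/q\big)^2,
$$
where $\xi,\xi^{(r)}$ are $\rho^r$-correlated. The right side is $o(n)$, by the law of large numbers and $h(\rho^r)=0$. We may therefore fix graphs satisfying (i) with $\sum_{i,j}Z_{ij}^2=o(n)$.

Direct sums of tensor powers of $\xi_i/\sqrt q$ give a factorization $H_{ij}=\langle a_i,b_j\rangle$ with $\|a_i\|^2,\|b_j\|^2\le3$. Let $Z_i$ be the $i$-th row of $Z$, and let $e_j$ be the $j$-th coordinate vector. Define
$$
v_j=\tfrac12(b_j,e_j),\qquad u_i=\begin{cases}\tfrac12(a_i,-Z_i),&\text{if }\sum_jZ_{ij}^2\le1,\\[2pt]0,&\text{otherwise.}\end{cases}
$$
These vectors are feasible in Definition 2.4. Only $o(n)$ rows are discarded, and on the others $\langle u_i,v_j\rangle=(H_{ij}-Z_{ij})/4$. Finally,
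$$
n^{-2}\sum_{i,j}H_{ij}\to h(0)=1,\qquad n^{-2}\sum_{i,j}|Z_{ij}|\to0.
$$
Thus $\theta\ge\frac14-o(1)$, and (ii) holds for large $q$. ∎
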